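\documentclass{elsart}
\usepackage{amsmath,amssymb}

\newtheorem{teorema}{Theorem}[section]
\newtheorem{propo}[teorema]{Proposition}
\newtheorem{lema}[teorema]{Lemma}
\newtheorem{coro}[teorema]{Corollary}
\newtheorem{ej}[teorema]{Example}
\newtheorem{nota}[teorema]{Remark}
\numberwithin{equation}{section}

\newcommand{\CC}{\mathbb C}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\RR}{\mathbb R}
\newcommand{\DD}{\mathbb D}
\newcommand{\TT}{\mathbb T}
\newcommand{\Tn}{\mathcal T_{n-1}}
\newcommand{\Wn}{\mathcal W_n}
\newcommand{\fin}{\begin{flushright}$\Box$\end{flushright}}

\begin{document}
\begin{frontmatter}

\title{Recovering quadrature formulas on the unit circle from their weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper we ask what the weights of Szeg\H{o} quadrature formulas reveal
when the nodes are unknown. Fix $n\geq2$ and two distinct values of the
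unimodular parameter of the $n$-point formula. We first prove that the map from
the first $n-1$ Schur parameters to the $2n$ weights, listed in the order of
their nodes, is a real analytic diffeomorphism of the polydisk onto an explicit
open convex polytope. Next, we write each weight as the sum of two consecutive
positive ``heights'' and show that the angles between nodes are Lipschitz
functions of the logarithms of the heights, with a constant independent of $n$
and of the measure. On the real line, we characterize the weights of two
consecutive Gauss formulas. We also prove that a real integrable
Sturm--Liouville potential on $[0,\pi]$ is determined, up to an additive
constant, by the norming constants of two Robin problems which differ only at
the right endpoint. No eigenvalue has to be known.
\end{abstract}

\begin{keyword}
Szeg\H{o} quadrature formulas, Christoffel numbers, Schur parameters, Hessenberg
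and five-diagonal matrices, inverse problems, conformal mapping, norming
constants.
\end{keyword}
\end{frontmatter}

\section{Introduction}

A Gauss formula for a probability measure on the real line is obtained from an
eigenvalue problem: the nodes are the eigenvalues of a Jacobi matrix, and the
weights are the squares of the first components of its unit eigenvectors (see
\cite{GW}). There are two classical ways of going back. The matrix can be
recovered from the nodes and weights of one formula, or from the nodes of two
consecutive formulas, which are subject only to interlacing (see \cite{We} and
\cite{Ho}). For Sturm--Liouville equations, the corresponding uniqueness results
are Marchenko's theorem on eigenvalues and norming constants \cite{Ma} and
Borg's theorem on two spectra \cite{Bo}.

On the unit circle, the place of the Gauss formulas is taken by the Szeg\H{o}
formulas (see \cite{Gr} and \cite{JNT}). An $n$-point Szeg\H{o} formula depends
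on the Schur parameters $\delta_1,\ldots,\delta_{n-1}$ of the measure and on a
free parameter $u$ of modulus one. Cantero, Cruz-Barroso and Gonz\'alez-Vera
\cite{CCG} study these formulas by means of orthogonal Laurent polynomials and
compute them from unitary Hessenberg and five-diagonal matrices. Both ways of
going back are again available. A unitary Hessenberg matrix is constructed from
nodes and weights in \cite{AGR}, and Golinskii and Kudryavtsev
\cite[Theorem 2.2]{GK} recover a five-diagonal matrix from the nodes for two
values of $u$. The nodes of two formulas of arbitrary different sizes have
recently been studied in \cite{CG}.

In all these problems the nodes are among the data. Now, each of the tables in
\cite[Section 6]{CCG} has two columns, one coming from the eigenvalues and the
other from the eigenvectors, and we may ask what is left when the first column
is erased. For a single formula nothing can be said about the nodes, since any
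positive weights of sum one can be placed at any nodes. For two values of $u$,
however, the weights supply $2n-2$ real numbers, exactly as many as there are in
$\delta_1,\ldots,\delta_{n-1}$. Do they determine the Schur parameters, and so
the nodes? Which pairs of columns occur? We have not found these questions in
the literature.

Some of the ideas that we use have a history in other settings. The restrictions
on the weights are of Chebyshev--Markov--Stieltjes type (see
\cite[Section 3.41]{Sz}), and their necessity follows from a classical count of
sign changes; our concern is with their sufficiency and with uniqueness. The
weights are, up to sign, the residues of a rational differential. Differentials
with prescribed residues have been studied by Gendron and Tahar
\cite{GT1,GT2} and, in the form $dz/E(z)$ with $E$ a polynomial, in the theory
of polynomial vector fields \cite{BD}. The polynomial case of Section 5 is a
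real instance of those problems, and there we claim only its interpretation in
terms of quadrature. Finally, the description of a real entire function by a
conformal map is modelled on comb domains (see \cite{EY}), where critical values
are prescribed instead of derivatives at the zeros.

Our aim is to answer both questions, and we proceed as follows. Section 2 fixes
the notation and the numbering of the nodes. In Section 3 we prove the main
result: for two given distinct values of $u$, the ordered weights are global
coordinates for $\delta_1,\ldots,\delta_{n-1}$, and they fill an open convex
polytope (Theorem \ref{main}). We also characterize the weights of two formulas
of different sizes, when the values of $u$ are not prescribed. In Section 4 the
nodes are described by a conformal map, which leads to a perturbation bound
independent of $n$ in terms of the heights introduced in Lemma \ref{heights}.
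Section 5 is devoted to the real line. It contains a converse of the separation
theorem for consecutive Gauss formulas and, for regular Sturm--Liouville
problems with Robin conditions, a companion to Borg's theorem in which the two
spectra are replaced by the two sequences of norming constants. Some examples
are collected in Section 6.

\section{Szeg\H{o} quadrature formulas. Preliminary results}

We write $\TT$ for the unit circle, $\DD$ for the open unit disk and $\CC_+$ for
the open upper half-plane. Let $\mu$ be a probability measure on $\TT$ with
infinite support. Its monic orthogonal polynomials have their zeros in $\DD$ and
satisfy
$$\rho_0=1,\qquad \rho_k(z)=z\rho_{k-1}(z)+\delta_k\rho_{k-1}^*(z),\qquad
\rho_k^*(z)=z^k\overline{\rho_k(1/\bar z)},$$
where $\delta_k\in\DD$ are the Schur parameters. The orthonormal polynomials are
denoted by $\varphi_k$ and the moments by $c_k=\int z^{-k}d\mu$. Until the end
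of Section 4, $n\geq2$ is fixed and $\delta=(\delta_1,\ldots,\delta_{n-1})$. The
following result can be found in \cite{Si}.

\begin{propo}\label{verb}
Every $\delta\in\DD^{n-1}$ comes from some $\mu$. The map
$\delta\mapsto(c_1,\ldots,c_{n-1})$ is a real analytic diffeomorphism of
$\DD^{n-1}$ onto the set of vectors for which $(c_{i-j})_{i,j=0}^{n-1}$ is
positive definite, where $c_0=1$ and $c_{-k}=\overline{c_k}$.
\end{propo}
\fin

Let $\Tn$ be the space of real trigonometric polynomials of degree at most
$n-1$. An $n$-point Szeg\H{o} formula for $\mu$ is a quadrature formula with $n$
distinct nodes on $\TT$ which is exact in $\Tn$. These formulas are described in
\cite{JNT} and \cite[Section 5]{CCG}.

\begin{propo}\label{szego}
There is one $n$-point Szeg\H{o} formula for each $u\in\TT$, and there are no
others. Its nodes are the zeros of
$P_n(z,u)=z\rho_{n-1}(z)+u\rho_{n-1}^*(z)$, and its weight at a node
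$e^{i\theta}$ is $1/K(\theta)$, where
$$K(\theta)=\sum_{k=0}^{n-1}|\varphi_k(e^{i\theta})|^2 .$$
\end{propo}
\fin

It will be essential that $K$ is itself a positive element of $\Tn$. We also
need two elementary properties of this space.
\begin{itemize}
\item[(T1)] Arbitrary real values at $2n-1$ points, distinct modulo $2\pi$, are
taken by exactly one element of $\Tn$.
\item[(T2)] A nonzero real $2\pi$-periodic step function which is orthogonal to
$\Tn$ with respect to $d\theta$ changes sign at least $2n$ times in a period.
\end{itemize}
Indeed, if there were only $2r\leq2n-2$ sign changes, a product of $2r$ factors
$\sin\frac{\theta-x_i}{2}$, or its negative, would have the sign of the function
almost everywhere on its support.

Now we fix $u\neq v$ in $\TT$ and number the nodes of the two formulas together.
Choose $\alpha\in\RR$ and $\gamma\in(0,2\pi)$ with $u=-e^{i\alpha}$ and
$v=ue^{i\gamma}$. The Blaschke product $z\rho_{n-1}/\rho_{n-1}^*$ equals
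$e^{i\Theta(\theta)}$ at $z=e^{i\theta}$, where
$$\Theta(\theta)=n\theta-2\Im\log\rho_{n-1}^*(e^{i\theta})$$
and the logarithm is the branch on $\overline\DD$ which vanishes at the origin.
Thus $\Theta'>0$ and $\Theta(\theta+2\pi)=\Theta(\theta)+2\pi n$. For $k\in\ZZ$
we define
\begin{equation}\label{label}
\Theta(\theta_{2k-1})=\alpha+2\pi(k-1),\qquad
\Theta(\theta_{2k})=\alpha+\gamma+2\pi(k-1),
\end{equation}
and we put $\zeta_j=e^{i\theta_j}$ and $w_j=1/K(\theta_j)$. Odd indices give the
nodes and weights for $u$, and even indices give those for $v$. We have
$\theta_j<\theta_{j+1}$, $\theta_{j+2n}=\theta_j+2\pi$ and $w_{j+2n}=w_j$. By
the implicit function theorem, all these numbers are real analytic functions of
$\delta$. Since both formulas are exact,
\begin{equation}\label{exact}
\sum_{j=1}^{2n}(-1)^{j-1}w_jS(\theta_j)=0,\qquad S\in\Tn .
\end{equation}
Moreover, the product of the zeros of $P_n(z,u)$ is $(-1)^nu$, whatever $\delta$
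is. By continuity the sum of their arguments is constant on $\DD^{n-1}$, and the
same is true for $v$. Evaluating at $\delta=0$ we find
\begin{equation}\label{sums}
\sum_{k=1}^n\theta_{2k-1}=\alpha+(n-1)\pi,\qquad
\sum_{k=1}^n(\theta_{2k}-\theta_{2k-1})=\gamma .
\end{equation}

\section{The weights of two Szeg\H{o} formulas}

Vectors of $\RR^{2n}$ will be regarded as sequences of period $2n$. Let $\Wn$ be
the set of those $w$ for which $\sum_{k=1}^nw_{2k-1}=\sum_{k=1}^nw_{2k}=1$ and
\begin{equation}\label{ineq}
w_i-w_{i+1}+w_{i+2}-\cdots+w_{i+2k}>0,\qquad i\in\ZZ,\quad 0\leq k\leq n-1 .
\end{equation}
This is a bounded open convex subset of an affine space of dimension $2n-2$. We
begin with the necessity of these conditions.

\begin{lema}\label{heights}
Let $G$ be the $2\pi$-periodic step function of mean zero whose jump at
$\theta_j$ is $(-1)^{j-1}w_j$, and let $g_j$ be its value on
$(\theta_j,\theta_{j+1})$. Then the numbers $h_j=(-1)^{j-1}g_j$ are positive and
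\begin{equation}\label{wh}
w_j=h_{j-1}+h_j .
\end{equation}
In particular, $w\in\Wn$.
\end{lema}

{\em Proof}.- By (\ref{exact}) and an integration by parts, $G$ is orthogonal to
$S'$ for every $S\in\Tn$. It is also orthogonal to the constants, and so
\begin{equation}\label{orth}
\sum_{j=1}^{2n}g_j\int_{\theta_j}^{\theta_{j+1}}S(\theta)\,d\theta=0,
\qquad S\in\Tn .
\end{equation}
By (T2), the $2n$ numbers $g_j$ are nonzero and alternate in sign. Since
$g_j-g_{j-1}=(-1)^{j-1}w_j$, we get $g_1>0$, hence $h_j>0$, and also (\ref{wh}).
The sum in (\ref{ineq}) then reduces to $h_{i-1}+h_{i+2k}$.
\fin

We call $h_1,\ldots,h_{2n}$ the {\em heights} of the pair of formulas. They are
also real analytic in $\delta$. We can now state the main result.

\begin{teorema}\label{main}
Let $n\geq2$, let $u\neq v$ be points of $\TT$, and number the nodes by
(\ref{label}). Then the map
$$(\delta_1,\ldots,\delta_{n-1})\longmapsto(w_1,\ldots,w_{2n})$$
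is a real analytic diffeomorphism of $\DD^{n-1}$ onto $\Wn$.
\end{teorema}

{\em Proof}.- $(1)$ {\em The differential is injective.} Let a dot denote the
derivative at a point $\delta$ in a real direction $\dot\delta$. Differentiating
(\ref{orth}) with $S$ fixed, we obtain
\begin{equation}\label{var}
\sum_{j=1}^{2n}\dot g_j\int_{\theta_j}^{\theta_{j+1}}S(\theta)\,d\theta
=\sum_{j=1}^{2n}(-1)^{j-1}w_j\dot\theta_jS(\theta_j),\qquad S\in\Tn .
\end{equation}
Take for $S$ the function $K$ which corresponds to the point $\delta$. Since
$w_jK(\theta_j)=1$, the right-hand side becomes $\sum(-1)^{j-1}\dot\theta_j$,
which vanishes by (\ref{sums}). Therefore, in every direction,
\begin{equation}\label{mean}
\sum_{j=1}^{2n}k_j\dot g_j=0,\qquad
k_j=\int_{\theta_j}^{\theta_{j+1}}K(\theta)\,d\theta>0 .
\end{equation}
Suppose that $\dot w=0$. Then the $\dot g_j$ are all equal, and so they are zero
by (\ref{mean}). Now (\ref{var}) and (\ref{exact}) give
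$$\sum_{j=1}^{2n-1}(-1)^{j-1}w_j(\dot\theta_j-\dot\theta_{2n})S(\theta_j)=0,
\qquad S\in\Tn .$$
By (T1) the $\dot\theta_j$ are all equal, and by (\ref{sums}) they are zero.
Hence the moments
\begin{equation}\label{mom}
c_k=\sum_{l=1}^nw_{2l-1}e^{-ik\theta_{2l-1}},\qquad 1\leq k\leq n-1,
\end{equation}
have zero derivative, and $\dot\delta=0$ by Proposition \ref{verb}. As the
dimensions agree, the map is a local diffeomorphism into $\Wn$.

$(2)$ {\em The map is proper.} Suppose that the weights of a sequence
$\delta^{(m)}$ converge to a point $w\in\Wn$. By (\ref{sums}), each
$\theta_j^{(m)}$ is bounded in $m$. Passing to a subsequence,
$\theta_j^{(m)}\to\theta_j$ for all $j$, where $\theta_j\leq\theta_{j+1}$ and
$\theta_{j+2n}=\theta_j+2\pi$. The limits satisfy (\ref{exact}) and
(\ref{sums}).

Assume that $\theta_j=\theta_{j+1}$ for some $j$, and split $\ZZ$ into maximal
blocks of consecutive indices on which $\theta_j$ is constant. Each block has at
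most $2n$ elements, and two blocks with the same value modulo $2\pi$ differ by a
multiple of $2n$. There are at most $2n-1$ values modulo $2\pi$, so that
(\ref{exact}) and (T1) force the sum of $(-1)^jw_j$ over each block to vanish.
By (\ref{ineq}), every block has an even number of elements. Consequently, all
the indices $j$ with $\theta_j<\theta_{j+1}$ have the same parity. The second
sum in (\ref{sums}) is then $0$ or $2\pi$, which contradicts $0<\gamma<2\pi$.

Thus the limit nodes are distinct, and the limit weights are positive. By
(\ref{mom}), the moments converge to those of a positive measure with $n$ atoms,
whose Toeplitz matrix of order $n$ is positive definite. By Proposition
\ref{verb}, the subsequence $\delta^{(m)}$ converges in $\DD^{n-1}$.

$(3)$ A proper local diffeomorphism between connected manifolds is a covering
map. Since $\Wn$ is convex, this covering has one sheet.
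\fin

\begin{nota}
By \cite[Section 5]{CCG}, the $w_j$ are the squared moduli of the first
components of the unit eigenvectors of the five-diagonal matrices
${\mathcal C}_n(\delta_1,\ldots,\delta_{n-1},u)$ and
${\mathcal C}_n(\delta_1,\ldots,\delta_{n-1},v)$, or of their Hessenberg
counterparts. So, once $u$ and $v$ are given, these moduli determine both
matrices. Notice that $\Wn$ does not depend on $u$ and $v$. The choice of the
first node is harmless: rotating $\mu$ by $2\pi/n$ replaces $\Theta(\theta)$ by
$\Theta(\theta-2\pi/n)+2\pi$ and shifts the indices by two. If the weights are
known only up to an even cyclic shift, they determine $\delta$ up to these $n$
rotations.
\end{nota}

It is observed in \cite[Remark 6.1]{CCG} that real coefficients produce equal
weights at conjugate nodes. For two formulas there is a converse, in which the
nodes need not be mentioned.

\begin{coro}\label{sym}
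Let $u=-1$, $v=1$ and $\alpha=0$. Then $\delta_1,\ldots,\delta_{n-1}$ are real
if and only if $w_j=w_{2-j}$ for all $j$.
\end{coro}

{\em Proof}.- Here $\Theta(\theta_j)=(j-1)\pi$. Conjugation of $\delta$ replaces
$\Theta(\theta)$ by $-\Theta(-\theta)$ and $K(\theta)$ by $K(-\theta)$. Hence
$w_j(\bar\delta)=w_{2-j}(\delta)$, and Theorem \ref{main} applies.
\fin

The tables in \cite{CCG} concern formulas with $10$ and $11$ nodes. We close the
section by deciding when the weights of two formulas of different sizes are
compatible. Here the unimodular parameters are not prescribed, and no uniqueness
is asserted.

\begin{teorema}\label{sizes}
Let $2\leq n<m$, and let $(\lambda_1,\ldots,\lambda_n)$ and
$(\kappa_1,\ldots,\kappa_m)$ be lists of positive numbers, each of sum one. Put
$s_j=\lambda_1+\cdots+\lambda_j$, $s_0=0$, and
$\Sigma=\{\kappa_1+\cdots+\kappa_i:1\leq i\leq m\}+\ZZ$. The following are
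equivalent:
\begin{enumerate}
\item The two lists are the weights, each in counterclockwise order, of two
Szeg\H{o} formulas for the same measure.
\item There is $c\in\RR$ such that each of the $n$ open intervals
$(c+s_{j-1},c+s_j)$ contains a point of $\Sigma$.
\end{enumerate}
\end{teorema}

{\em Proof}.- Assume $(1)$. Let $A$ and $B$ be nondecreasing step functions on
$\RR$ whose jumps are the weights of the first and of the second formula, placed
at all the arguments of the nodes. We choose the additive constants so that $B$
takes its values in $\Sigma$ and $G=A-B$ has mean zero. The values of $A$ are
then the numbers $c+s_j$ modulo $1$, for some $c$. The function $G$ is nonzero
because $m>n$, and it is orthogonal to $\Tn$ as in Lemma \ref{heights}. By (T2)
there are points $x_1<y_1<\cdots<x_n<y_n<x_1+2\pi$, different from the nodes,
with $G(x_i)<0<G(y_i)$. Since $G$ increases only at the jumps of $A$, each
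interval $(x_i,y_i)$ contains one of these $n$ jumps, and hence exactly one, say
$\theta$. It follows that $G(\theta-)<0<G(\theta+)$, and so
$$A(\theta-)<B(\theta-)\leq B(\theta+)<A(\theta+).$$
This proves $(2)$.

Assume $(2)$. Choose $b_j\in\Sigma\cap(c+s_{j-1},c+s_j)$ and put
$b_{n+1}=b_1+1$. The numbers $w_{2j-1}=\lambda_j$ and $w_{2j}=b_{j+1}-b_j$ have
the form (\ref{wh}) with the positive numbers $h_{2j-1}=c+s_j-b_j$ and
$h_{2j}=b_{j+1}-c-s_j$. Thus $w\in\Wn$, and Theorem \ref{main} provides angles
$\theta_j$ which satisfy (\ref{exact}). Each $w_{2j}$ is a sum of cyclically
consecutive terms $\kappa_{j,1},\ldots,\kappa_{j,r_j}$ of the second list, and
we split its node accordingly. Consider the $2n-2$ equations
$$\sum_{j=1}^n\lambda_jS(x_{2j-1})
=\sum_{j=1}^n\sum_{l=1}^{r_j}\kappa_{j,l}S(x_{2j}+l\epsilon),$$
where $S$ runs through $\cos k\theta$ and $\sin k\theta$, $1\leq k\leq n-1$.
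They hold for $x=\theta$ and $\epsilon=0$. At that point the Jacobian with
respect to $x$ has rank $2n-2$, because by (T1) the derivative of a nonconstant
element of $\Tn$ cannot vanish at all the $\theta_j$. Hence, for small
$\epsilon>0$, there is a solution $x$ close to $\theta$. The right-hand side is
then a formula with $m$ distinct nodes and with the prescribed weights in the
prescribed cyclic order. By Proposition \ref{verb}, with $m$ in place of $n$, it
is a Szeg\H{o} formula for some measure $\mu$. The left-hand side is exact in
$\Tn$ for the same $\mu$.
\fin

\section{A conformal representation of the nodes}

The proof of Theorem \ref{main} does not show where the nodes lie or how they
move. Both things can be seen from the heights. Divide the plane into the $2n$
closed sectors $(j-1)\pi\leq n\arg\xi\leq j\pi$, and let $\Omega_h$ be the set
which is given in the $j$-th sector by
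$$|\Im\,\xi^n|<\pi h_j .$$
This is a star-shaped domain with $2n$ infinite arms. Its boundary consists of
$2n$ disjoint curves $\Gamma_j$, one inside each sector, on which
$\Im\,\xi^n=(-1)^{j-1}\pi h_j$.

\begin{teorema}\label{star}
Let $\zeta_j$, $w_j$ and $h_j$ be the nodes, weights and heights of two distinct
$n$-point Szeg\H{o} formulas for the same measure. Then
$$F(z)=\sum_{j=1}^{2n}(-1)^jw_j\log(1-\bar\zeta_jz)$$
is the $n$-th power of a conformal map $f$ of $\DD$ onto $\Omega_h$, with
$f(0)=0$, which carries the open arc from $\zeta_j$ to $\zeta_{j+1}$ onto
$\Gamma_j$. In particular, $(\theta_{j+1}-\theta_j)/2\pi$ is the harmonic
measure of $\Gamma_j$ in $\Omega_h$ at the origin.
\end{teorema}

{\em Proof}.- By (\ref{exact}), the rational function
$F'(z)=\sum(-1)^jw_j/(z-\zeta_j)$ is $O(z^{n-1})$ at the origin and
$O(z^{-n-1})$ at infinity. Therefore
$$F'(z)=\frac{Cz^{n-1}}{\prod_{j=1}^{2n}(z-\zeta_j)},\qquad C\neq0 .$$
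Thus $F$ has a zero of order $n$ at the origin, and $F'$ has no zeros on $\TT$.

Since $\Im\log(1-e^{it})=(t-\pi)/2$ for $0<t<2\pi$, the function
$\Im F(e^{i\theta})$ is a step function with the same jumps and the same mean as
$\pi G$, and so it equals $\pi G$. Furthermore, $\Im F$ is bounded in $\DD$ and
$\Re F(z)\to(-1)^{j-1}\infty$ as $z\to\zeta_j$. Hence, as $\theta$ runs through
$(\theta_j,\theta_{j+1})$, the point $F(e^{i\theta})$ runs monotonically through
the whole horizontal line of ordinate $(-1)^{j-1}\pi h_j$, and its argument
increases by $\pi$. It follows that $F/|F|$ extends continuously to $\TT$, where
it equals $e^{in\beta(\theta)}$ with $\beta$ continuous and increasing and
$n\beta(\theta_j)=(j-1)\pi$.

By the argument principle on circles close to $\TT$, the function $F$ has
exactly $n$ zeros in $\DD$, so all of them are at the origin. Thus $F=f^n$,
where $f(z)/z$ is analytic and has no zeros. For a suitable choice of the root,
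$\arg(f(z)/z)$ is continuous on $\overline\DD$ with boundary values
$\beta(\theta)-\theta$. Consequently
$\Re(zf'/f)=\partial_\theta\arg f(re^{i\theta})$ is the Poisson integral of
$d\beta$ and is positive. By the criterion for starlike functions (see
\cite{Du}), $f$ is univalent.

Finally, $f$ extends continuously to the open arcs, maps them onto the curves
$\Gamma_j$, and tends to infinity at the nodes. So the domains $f(\DD)$ and
$\Omega_h$ have the same boundary in $\CC$. As both contain the origin, they
coincide.
\fin

A change of the heights is now a deformation of $\Omega_h$, whose effect on the
nodes can be estimated by a theorem of Hersch and Pfluger \cite{HP}. Let
${\mathcal K}(r)$ be the complete elliptic integral of the first kind with
modulus $r$, and put
$$M(\ell)=\frac{{\mathcal K}(\sin(\ell/4))}{{\mathcal K}(\cos(\ell/4))},
\qquad 0<\ell<2\pi .$$

\begin{propo}\label{hp}
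Let $\phi$ be a $Q$-quasiconformal map of $\DD$ onto itself with $\phi(0)=0$,
extended continuously to $\TT$. If $\phi$ carries an arc of length
$\ell\in(0,2\pi)$ onto an arc of length $\tilde\ell$, then
$Q^{-1}\leq M(\tilde\ell)/M(\ell)\leq Q$.
\end{propo}
\fin

To see it in this form, note that $M(\ell)$ is the modulus of $\DD$ as a
quadrilateral with vertices $\pm1$, $\pm e^{i\ell/2}$, and that the odd map
$\sqrt{\phi(z^2)}$ is $Q$-quasiconformal.

\begin{teorema}\label{stab}
Consider two distinct $n$-point Szeg\H{o} formulas for a measure $\mu$, with
angles $\theta_j$ and heights $h_j$, and two distinct $n$-point Szeg\H{o}
formulas for a measure $\tilde\mu$, with angles $\tilde\theta_j$ and heights
$\tilde h_j$. Then, for all $i$ and $j$,
$$\left|(\tilde\theta_j-\tilde\theta_i)-(\theta_j-\theta_i)\right|
\leq\sqrt2\,\pi\,\max_k\left|\log\frac{\tilde h_k}{h_k}\right| .$$
\end{teorema}

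{\em Proof}.- Let $\varepsilon$ be the maximum on the right. For $\xi$ in the
$k$-th sector, let $\psi(\xi)$ be the point of the same sector for which
$$\psi(\xi)^n=\Re\,\xi^n+i\,\frac{\tilde h_k}{h_k}\,\Im\,\xi^n .$$
The map $\psi$ is the identity on the rays between the sectors, and so it is a
homeomorphism of the plane. It is $e^\varepsilon$-quasiconformal in each open
sector, and hence in the plane. It sends $\Omega_h$ onto $\Omega_{\tilde h}$ and
$\Gamma_k$ onto $\tilde\Gamma_k$. With the maps of Theorem \ref{star},
$\phi=\tilde f^{-1}\circ\psi\circ f$ is an $e^\varepsilon$-quasiconformal map of
$\DD$ onto itself which fixes the origin. Its boundary extension sends the
$k$-th arc between nodes to the $k$-th arc, so that
$\phi(\zeta_k)=\tilde\zeta_k$.

By periodicity we may assume $i<j<i+2n$. Proposition \ref{hp} gives
$$|\log M(\tilde\theta_j-\tilde\theta_i)-\log M(\theta_j-\theta_i)|
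\leq\varepsilon .$$
Put $r=\sin(\ell/4)$ and $r'=\cos(\ell/4)$. Legendre's relation (see \cite{AVV})
yields
$$\frac{d}{d\ell}\log M(\ell)=\frac{\pi}{8rr'{\mathcal K}(r){\mathcal K}(r')} .$$
Now, $\pi/(2{\mathcal K}(r))$ is the arithmetic-geometric mean of $1$ and $r'$,
so it is at least $\sqrt{r'}$. Therefore
$rr'{\mathcal K}(r){\mathcal K}(r')\leq\frac{\pi^2}{4}\sqrt{rr'}
\leq\frac{\pi^2}{4\sqrt2}$, and the derivative is at least $1/(\sqrt2\,\pi)$.
\fin

This bound refers to the heights. For fixed $u$ and $v$ it can be turned into a
bound in terms of the weights, at the price of involving the smallest height.

\begin{coro}
Fix $u\neq v$ and $\alpha$. Let $w,\tilde w\in\Wn$, and let $\theta_j$ and
$\tilde\theta_j$ be the angles which correspond to them by Theorem \ref{main}.
Let $h_{\min}$ be the smallest of the heights which correspond to $w$. If
$d=\sum_{j=1}^{2n}|\tilde w_j-w_j|\leq h_{\min}$, then
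$$\max_j|\tilde\theta_j-\theta_j|\leq\sqrt2\,\pi\,d/h_{\min} .$$
\end{coro}

{\em Proof}.- Move along the segment from $w$ to $\tilde w$, which lies in
$\Wn$, with velocity $\dot w=\tilde w-w$. The periodic sequence $\dot g_j$ has
total variation $d$ over a period, and by (\ref{mean}) it has zero between its
minimum and its maximum. Hence $|\dot g_j|\leq d/2$, and so
$|\tilde h_j-h_j|\leq d/2\leq h_j/2$. This gives
$|\log(\tilde h_j/h_j)|\leq d/h_{\min}$. The result follows from Theorem
\ref{stab}, since $\sum_{j=1}^{2n}(\tilde\theta_j-\theta_j)=0$ by (\ref{sums}).
\fin

\section{Gauss formulas and norming constants on the real line}

On the real line, the argument of Theorem \ref{star} can be carried over to
infinitely many nodes. For $3\leq N\leq\infty$, let ${\mathcal E}_N$ be the
class of functions
$$E(z)=c\prod_{j=1}^N\frac{t_j-z}{t_j-t_0},\qquad c>0,\quad
t_0<t_1<t_2<\cdots,\quad\sum_{j=1}^N\frac1{t_j-t_0}<\infty .$$
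In this section, the weights and heights are defined by
$$w_j=\frac1{|E'(t_j)|},\qquad h_0=0,\qquad h_j=w_j-h_{j-1} .$$
Let $\Pi_h$ be the set of points $x+iy$ with $0<y<(N-1)\pi$ such that
$e^x|\sin y|<\pi h_j$ whenever $(j-1)\pi\leq y\leq j\pi$. Finally, let
$F(z)=\int_{-\infty}^zds/E(s)$, where the path follows the real axis up to $t_0$
and then runs in $\CC_+$.

\begin{lema}\label{line}
If $E\in{\mathcal E}_N$, then $h_j>0$ for $1\leq j<N$, and $F=e^\Phi$, where
$\Phi$ is a conformal map of $\CC_+$ onto $\Pi_h$.
\end{lema}

{\em Proof}.- $(1)$ Let $N$ be finite. Then $1/E(z)=\sum(-1)^jw_j/(z-t_j)$, and
the expansion at infinity gives
\begin{equation}\label{vand}
\sum_{j=1}^N(-1)^jw_jt_j^k=0,\qquad 0\leq k\leq N-2 .
\end{equation}
Hence the step function with jumps $(-1)^{j-1}w_j$ at the $t_j$, which equals
$(-1)^{j-1}h_j$ on $(t_j,t_{j+1})$ and vanishes outside $[t_1,t_N]$, is
orthogonal to the polynomials of degree at most $N-3$. It has $N-1$ steps and at
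least $N-2$ sign changes, and $h_1=w_1>0$. So $h_j>0$ for $1\leq j<N$.

We have $F(z)=\sum(-1)^jw_j\log(t_j-z)$, and $F(z)\sim Cz^{1-N}$ at infinity
with $C\neq0$. On $(-\infty,t_1)$, $F$ increases from $0$ to $+\infty$. On
$(t_j,t_{j+1})$ it runs monotonically through the horizontal line of ordinate
$(-1)^{j-1}\pi h_j$, starting from $(-1)^{j-1}\infty$. On $(t_N,\infty)$ it is
real and goes monotonically from $(-1)^{N-1}\infty$ to $0$. As in Theorem
\ref{star}, $F/|F|$ extends continuously to $\RR$, and there its argument is
nondecreasing from $0$ to $(N-1)\pi$. On returning along a large semicircle the
argument loses the same amount. Therefore $F$ has no zeros in $\CC_+$.

Let $\Phi=\log F$, with the branch which is real at $t_0$. Then $\Im\Phi$ is
bounded, and it is the Poisson integral of a nondecreasing and nonconstant
function. Hence $\Im\Phi'=\partial_x\Im\Phi>0$, and integration along segments
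shows that $\Phi$ is univalent. Moreover, $|\Re\Phi|\to\infty$ at the $t_j$ and
at infinity, while the remaining boundary values fill $\partial\Pi_h$. The
domains $\Phi(\CC_+)$ and $\Pi_h$ thus have the same boundary. Both contain
$\Phi(iy)$ for large $y$, and so they coincide.

$(2)$ Let $N=\infty$. Let $E_m$ be the product with the same $c$ and the first
$m$ factors, and let $F_m$, $\Phi_m$ and $h^{(m)}$ correspond to it. Since
$E_m\to E$ locally uniformly, $h_j^{(m)}\to h_j$, and so $h_j\geq0$. On
$(-\infty,t_0]$ we have $E_m\geq E_2$, and dominated convergence gives
$F_m(t_0)\to F(t_0)>0$. Thus $F_m\to F$ locally uniformly in
$\overline{\CC_+}\setminus\{t_1,t_2,\ldots\}$. By Hurwitz's theorem, $F$ has no
zeros in $\CC_+$, and $\Phi_m$ converges there to a univalent branch $\Phi$ of
$\log F$, which is real at $t_0$. Passing to the limit, we get $\Im\Phi\geq0$
and
\begin{equation}\label{weak}
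|\Im F(z)|\leq\pi h_j\qquad\mbox{if}\quad(j-1)\pi<\Im\Phi(z)<j\pi .
\end{equation}

Since $h_{k-1}+h_k>0$, there are infinitely many $k$ with $h_k>0$. For such a
$k$ and $x\in(t_k,t_{k+1})$ we have $|\Im F(x)|=\pi h_k\neq0$. So
$\Phi_m\to\Phi$ uniformly on a semicircle from $t_0$ to $x$, and
$\Im\Phi(x)\geq(k-1)\pi$. It follows that $\Im\Phi$ takes every positive value
in $\CC_+$. At a point where it equals $(j-\frac12)\pi$, (\ref{weak}) reads
$0<|F(z)|\leq\pi h_j$. Hence all the heights $h_j$, $j\geq1$, are positive.

As $\Phi(\CC_+)$ is open, (\ref{weak}) now implies $\Phi(\CC_+)\subset\Pi_h$. By
the Carath\'eodory kernel theorem (see \cite{Du}), $\Phi(\CC_+)$ is the largest
domain containing $\Phi(i)$ each of whose compact subsets lies in
$\Pi_{h^{(m)}}$ for all large $m$. The domain $\Pi_h$ has this property, because
$h_j^{(m)}\to h_j>0$ for each $j$. So $\Phi(\CC_+)=\Pi_h$.
\fin

\begin{teorema}\label{slopes}
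Let $3\leq N\leq\infty$ and $E,\tilde E\in{\mathcal E}_N$. If
$|E'(t_j)|=|\tilde E'(\tilde t_j)|$ at all the zeros, then there are $\tau>0$
and $b\in\RR$ such that $\tilde t_j=\tau t_j+b$ for all $j\geq1$.
\end{teorema}

{\em Proof}.- The two functions have the same heights. By Lemma \ref{line},
$L=\tilde\Phi^{-1}\circ\Phi$ is a M\"obius transformation of $\CC_+$ onto
itself. Differentiating $\tilde F\circ L=F$ we obtain
$$\tilde E(L(z))=L'(z)E(z).$$
At a finite pole of $L$ the right-hand side would have at most a double pole,
whereas the left-hand side would have a pole of order $N\geq3$ or an essential
singularity. Hence $L(z)=\tau z+b$ with $\tau>0$ and $b$ real, and $L$ carries
the zeros of $E$ onto those of $\tilde E$, preserving their order.
\fin

Our first application concerns Gauss formulas. The necessity of (\ref{cms})
below is the classical separation theorem.

\begin{teorema}\label{gauss}
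Let $n\geq2$, and let $(A_1,\ldots,A_n)$ and $(B_1,\ldots,B_{n+1})$ be lists of
positive numbers, each of sum one. They are the weights, from left to right, of
two consecutive Gauss formulas for a probability measure on $\RR$ with infinite
support and finite moments if and only if
\begin{equation}\label{cms}
\sum_{i=1}^kB_i<\sum_{i=1}^kA_i<\sum_{i=1}^{k+1}B_i,\qquad 1\leq k\leq n-1 .
\end{equation}
In that case they determine the $2n+1$ nodes up to a common increasing affine
map.
\end{teorema}

{\em Proof}.- Put $N=2n+1$, $w_{2k-1}=B_k$ and $w_{2k}=A_k$. Condition
(\ref{cms}) says that $h_1,\ldots,h_{N-1}$ are positive. The nodes
$t_1<\cdots<t_N$ of two consecutive Gauss formulas interlace and satisfy
(\ref{vand}), which means that $\sum(-1)^jw_j/(z-t_j)=1/E(z)$ with
$E\in{\mathcal E}_N$. Necessity and uniqueness then follow from Lemma \ref{line}
and Theorem \ref{slopes}.

For existence, associate with $0=t_1<t_2<\cdots<t_N=1$ the heights of the
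polynomial in ${\mathcal E}_N$ with these zeros, scaled so that
$h_1+\cdots+h_{N-1}=1$. This is a continuous map between open simplices of
dimension $N-2$. It is injective by Theorem \ref{slopes}, so its image is open
by invariance of domain. The image is also relatively closed. Indeed, suppose
that the heights converge to positive limits, and pass to a subsequence along
which the nodes converge. If the limit had fewer than $N$ distinct nodes, then
(\ref{vand}) would force the sum of $(-1)^jw_j$ over each group of equal nodes
to vanish. For the group $t_1=\cdots=t_k=0$, where $k<N$, this would give
$h_k=0$. Hence the map is onto.

So, under (\ref{cms}), there are nodes which satisfy (\ref{vand}). Extend the
Jacobi matrix of the measure with masses $B_k$ at the points $t_{2k-1}$ to a
bounded infinite Jacobi matrix. These masses form the $(n+1)$-point Gauss
formula of its spectral measure. By (\ref{vand}), the formula with weights $A_k$
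at the points $t_{2k}$ is exact up to degree $2n-1$, and so it is the $n$-point
Gauss formula.
\fin

For the second application, let $V\in L^1(0,\pi)$ be real and let $r,H\in\RR$.
Denote by $y(x,z)$ the solution of
$$-y''+Vy=zy,\qquad y(0)=1,\quad y'(0)=r .$$
The eigenvalues $\nu_0<\nu_1<\cdots$ for the condition $y'(\pi)+Hy(\pi)=0$ are
the zeros of $D_H(z)=y'(\pi,z)+Hy(\pi,z)$, and the norming constants are
$$a_k(V,r,H)=\int_0^\pi y(x,\nu_k)^2dx .$$
Here $H$ plays the role of $u$, and the numbers $1/a_k$ play the role of the
weights. We recall that $D_H$ is entire of order $1/2$ and positive for large
negative $z$, that its zeros are simple with $\nu_k\sim k^2$, and that
$\nu_k(H_1)<\nu_k(H_2)<\nu_{k+1}(H_1)$ when $H_1<H_2$. Marchenko's theorem
\cite{Ma} states that the pairs $(\nu_k,a_k)$, $k\geq0$, determine $V$, $r$ and
$H$.

\begin{teorema}\label{sl}
Let $V,\tilde V\in L^1(0,\pi)$ be real, and let $r$, $\tilde r$, $H_1\neq H_2$
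and $\tilde H_1\neq\tilde H_2$ be real numbers. Suppose that
$$a_k(V,r,H_i)=a_k(\tilde V,\tilde r,\tilde H_i),\qquad k\geq0,\quad i=1,2 .$$
Then $\tilde V-V$ is constant almost everywhere, $\tilde r=r$, $\tilde H_1=H_1$
and $\tilde H_2=H_2$.
\end{teorema}

{\em Proof}.- By Hadamard's factorization theorem,
$E=D_{H_1}D_{H_2}/|H_2-H_1|$ belongs to ${\mathcal E}_\infty$. Its zeros $t_j$
are the eigenvalues of the two problems, arranged in a single increasing
sequence. The differential equation gives
$(y'\partial_zy-y\,\partial_zy')'=y^2$, and therefore
$$D_{H_1}\partial_zD_{H_2}-D_{H_2}\partial_zD_{H_1}
=(H_2-H_1)\int_0^\pi y(x,z)^2dx .$$
Thus $|E'(t_j)|$ is the norming constant of the eigenvalue $t_j$. By Lemma
\ref{line}, $w_2-w_1=h_2>0$, so the smaller of $H_1$ and $H_2$ is the one with
the larger $a_0$. The same holds for $\tilde H_1$ and $\tilde H_2$.
Consequently the two sequences of norming constants are interlaced in the same
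way for $V$ and for $\tilde V$, and $|E'(t_j)|=|\tilde E'(\tilde t_j)|$ for all
$j$.

By Theorem \ref{slopes}, $\tilde t_j=\tau t_j+b$, and $\tau=1$ because both
sequences are asymptotic to $j^2/4$. Adding a constant to a potential translates
the eigenvalues and leaves the norming constants unchanged. Hence $(V+b,r,H_i)$
and $(\tilde V,\tilde r,\tilde H_i)$ have the same eigenvalues and norming
constants, and Marchenko's theorem completes the proof.
\fin

The last step also shows that the additive constant cannot be recovered.

\section{Examples}

In the first two examples we take $u=-1$, $v=1$ and $\alpha=0$.

\begin{ej}
For $n=2$ the inverse map can be written down. If $\delta_1=x+iy$, the nodes are
$$\zeta_1,\zeta_3=\pm\sqrt{1-y^2}-iy,\qquad
\zeta_2,\zeta_4=-x\pm i\sqrt{1-x^2}.$$
From $\int z\,d\mu=-\delta_1$ we obtain
$$X:=w_3-w_1=\frac{x}{\sqrt{1-y^2}},\qquad
Y:=w_4-w_2=\frac{y}{\sqrt{1-x^2}} .$$
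The polytope ${\mathcal W}_2$ is the square $|X|<1$, $|Y|<1$, and
$$\delta_1=\frac{X\sqrt{1-Y^2}+iY\sqrt{1-X^2}}{\sqrt{1-X^2Y^2}} .$$
\end{ej}

\begin{ej}
For $n=3$, conditions (\ref{ineq}) say that each weight is positive and smaller
than the sum of its two neighbours. For instance, if one formula has the weights
$1/3,1/3,1/3$, then the other can have any three weights of sum one in
$(0,2/3)$, and no others.

Consider now the Rogers--Szeg\H{o} measure used in \cite{CCG}, for which
$\delta_k=(-1)^kq^{k/2}$, and take $q=1/4$. Then
$$P_3(z,-1)=(z-1)\left(z^2+\tfrac18z+1\right),\qquad
P_3(z,1)=(z+1)\left(z^2-\tfrac{11}8z+1\right),$$
and the weights and heights are
$$w=\left(\tfrac9{17},\tfrac49,\tfrac4{17},\tfrac19,\tfrac4{17},\tfrac49\right),
\qquad h=\tfrac1{306}(81,55,17,17,55,81).$$
By Theorem \ref{main}, $\delta=(-\frac12,\frac14)$ is the only point of $\DD^2$
which produces these six weights. The symmetry of Corollary \ref{sym} is visible
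in $w$.
\end{ej}

\begin{ej}
Tables 1 and 6 of \cite{CCG} give the Rogers--Szeg\H{o} formulas for $q=0.1$
with $10$ and $11$ nodes. Adding their weights counterclockwise from $z=1$ and
rounding to four decimals, we obtain the following partial sums.
\begin{center}
\begin{tabular}{|c|ccccc|}
\hline
$j$ & 1 & 2 & 3 & 4 & 5\\
\hline
10 nodes & 0.1538 & 0.2870 & 0.3871 & 0.4540 & 0.5000\\
11 nodes & 0.1409 & 0.2658 & 0.3640 & 0.4334 & 0.4806\\
\hline
\end{tabular}
\end{center}
The first row contains $s_1,\ldots,s_5$, and the $j$-th entry of the second row
lies in $(s_{j-1},s_j)$. The other five intervals are obtained by symmetry. Thus
the criterion of Theorem \ref{sizes} is satisfied with $c=0$, and it has been
checked without using the nodes except for their order.
\end{ej}

\end{document}
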